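# Exponential $L^p$ Degeneracy of Two-Hidden-Layer ReLU Networks on Radial Functions Below $d^{5/4}$ Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee's proof that neuron minimization is NP-hard rests on an architecture gap: a two-hidden-layer ReLU network needs $d+2$ neurons to approximate a target in $L^p(\mathbb R^d)$ better than the zero network does. This paper determines how much better $N$ neurons can do when the target is radial. For every $1<p<\infty$, all large $d$, every nonzero radial target, and arbitrary real weights, the relative error with $N\ge d$ neurons is at least $1-3\exp(-d^5/(N^4\log^{32}d))$. For the indicator of a ball and $N\ge16d$, a combination of two frustum functions attains error $1-c\exp(-Cd^5/N^4)$. Consequently, any fixed relative error below one requires $d^{5/4-o(1)}$ neurons for every radial target, and $O(d^{5/4})$ neurons suffice for balls and Gaussians. With $L$ hidden layers, the threshold exponent is exactly $1+1/(4(L-1))$. The proof shows that the spherical average of a small network carries an exponentially small fraction of its norm.

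## I. Introduction

Choosing the size of a network requires knowing how much accuracy each additional neuron provides. On the whole space $\mathbb R^d$, the first neurons provide none, because a small network cannot be both nonzero and integrable. We study how slowly this obstruction disappears for radial targets, which include Euclidean balls and Gaussian kernels.

Lu et al. [2] and Park et al. [3] showed that ReLU networks of width at most $d$ are degenerate in $L^p(\mathbb R^d)$. Lee [1] deduced that a nonzero two-hidden-layer network in $L^p(\mathbb R^d)$ has at least $d+2$ neurons, and used the gap between $0$ and $d+2$ to prove NP-hardness. The frustum function of a simplex in [1] has exactly $d+2$ neurons, so this bound cannot be improved for all targets. Brunck et al. [4] showed that two hidden layers can represent every ReLU network, which leaves size as the main question at this depth.

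Radial functions are a standard test of depth. Eldan and Shamir [5] found one that is easy for two hidden layers and exponentially hard for one. Safran and Shamir [6] obtained a separation for the ball, which they approximated by summing approximate squares and thresholding. Safran, Eldan, and Shamir [7] studied Lipschitz radial functions, and Bortolotto et al. [8] proved a separation under Gaussian measure with bounded weights. The lower bounds in these separations concern one hidden layer.

Lower bounds for deeper networks have had other sources. Telgarsky [9] used rapid oscillation, while Yarotsky [10] and Safran and Shamir [6] used a vanishing tolerance. Safran proved superlinear bounds for exact computation of the maximum [11] and an exponential hierarchy for targets built at exponential scales [12]. We know of no earlier superlinear bound for the ball or the Gaussian at constant relative error with two or more hidden layers.

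This paper shows that the largest relative improvement over the zero network that $N$ neurons in $L$ hidden layers can achieve on a radial target is

$$\exp\left(-d\,(d/N)^{4(L-1)}\right),$$

up to a constant prefactor and polylogarithmic factors in the exponent. The bound holds for every radial target, without assumptions on its regularity or on the weights, and the ball attains it.

The construction refines those of [6], [10]. The lower bound adapts three known ideas: removing layers by restriction [12], [13], Eldan's localization of a measure by Gaussian factors [14], and annihilating ridge functions by differential operators [15].

Section II gives notation and standard estimates. Section III constructs nearly radial frustum functions, and Section IV uses them to approximate balls and Gaussians. Section V proves the lower bound and the main theorems. Section VI discusses what remains open.

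## II. Preliminaries

Let $\sigma(x)=\max\{0,x\}$. A network has $L$ hidden ReLU layers of widths $n_1,\dots,n_L$, a scalar affine output, and arbitrary real parameters. Fix $L\ge2$ and $1<p<\infty$, and put $q=p/(p-1)$ and $\Lambda=\log d$. Positive constants $c,C$ depend only on $L,p$ and may change between occurrences. The dimension $d$ is sufficiently large in terms of $L,p$.

**Definition 1 (Resolution).** The resolution of an architecture is

$$\Gamma=\prod_{l=1}^{L-1}\max\{1,n_l/d\}.$$

The last hidden layer is not included in the product.

**Definition 2 (Gain).** For $0\ne f\in L^p(\mathbb R^d)$, the gain of a network $\Phi$ is $1-\|\Phi-f\|_p/\|f\|_p$. Its supremum over networks with $L$ hidden layers and at most $N$ hidden neurons is $G_L(f,N)$.

**Definition 3 (Spherical average).** A function is radial if it depends only on $|x|$. The value $R\Phi(x)$ is the mean of $\Phi$ over the sphere of radius $|x|$. The operator $R$ is a contraction on $L^p$ and fixes radial functions.

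We use three standard estimates. First, give the unit sphere in $\mathbb R^D$ its uniform probability measure $d\theta$, and let $\nabla_S$ be the spherical gradient. A polynomial $P$ of degree at most $n$ satisfies

$$\|\nabla_SP\|_2^2\le n(n+D-2)\|P\|_2^2,\qquad \|P\|_q\le\max\{1,q-1\}^{n/2}\|P\|_2. \tag{1}$$

These follow from the spectrum of the spherical Laplacian and from Beckner's hypercontractive inequality [16], respectively.

Second, let $\varrho_D(r)\propto r^{D-1}e^{-r^2/2}$ be the density of the norm of a standard Gaussian vector in $\mathbb R^D$, where $D\ge3$. Stirling's formula and the second derivative of $\log\varrho_D$ give

$$\begin{aligned}\max\{1,1/r\}\,\varrho_D(r)&\le Ce^{-(r-\sqrt D)^2/4}&&(r>0),\\ \varrho_D(r)&\ge ce^{-3(r-\sqrt D)^2}&&(r\ge\sqrt D/2).\end{aligned} \tag{2}$$

Third, for $\delta>0$ and $k\ge1$, convolving $k$ rescaled copies of a fixed bump gives a smooth probability density $\kappa_\delta$ supported in $[-\delta/2,\delta/2]$ with

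$$\|\kappa_\delta^{(j)}\|_1\le(Ck/\delta)^j\qquad(0\le j\le k). \tag{3}$$

## III. Formation of Nearly Radial Frustum Functions

The first $L-1$ layers approximate $|x|^2/2$. Nonuniform knots control the error on the whole space.

**Lemma 4 (Piecewise affine square).** *Suppose $n_l\ge8d$ for $l<L$. There is a continuous piecewise affine function $h$ on $\mathbb R$ with*

$$h(x)\ge\max\{0,|x|-\tfrac12\},\qquad 0\le\tfrac12x^2-h(x)\le C\Gamma^{-2}(1+|x|)^C, \tag{4}$$

*such that $H(x_1,\dots,x_d)=\sum_ih(x_i)$ is an affine function of layer $L-1$ of a network with these widths.*

*Proof.* For even $K\ge2$, let $\mathcal K_K=\{\pm j/(K-j):0\le j<K\}$. This set contains $0$ and $\pm1$. For $x\ge0$, the map $w\mapsto w/(1-w)$ has derivative at most $(1+x)^2$ on $[0,x/(1+x)]$. Rounding $x/(1+x)$ down to a multiple of $1/K$, and using symmetry, gives

$$\operatorname{dist}(x,\mathcal K_K)\le(1+|x|)^2/K.$$

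Define

$$g_K(x)=\max_{a\in\mathcal K_K}\left(ax-\tfrac12a^2\right)=\tfrac12x^2-\tfrac12\operatorname{dist}(x,\mathcal K_K)^2.$$

Put $K_l=2\lfloor n_l/(8d)\rfloor$ and $\Pi_l=K_1\cdots K_l$, with $\Pi_0=1$. Starting from $\xi_0=x$, set $\xi_l=K_l\operatorname{dist}(\xi_{l-1},\mathcal K_{K_l})$. Telescoping gives

$$h(x):=\sum_{l=1}^{L-1}\frac{g_{K_l}(\xi_{l-1})}{\Pi_{l-1}^2}=\frac{x^2}2-\frac{\xi_{L-1}^2}{2\Pi_{L-1}^2}.$$

Every summand is nonnegative, and the first is at least $|x|-1/2$. Also $\xi_l\le(1+|\xi_{l-1}|)^2$ and $\Pi_{L-1}\ge8^{1-L}\Gamma$. This proves (4).

Both $g_K$ and $\operatorname{dist}(\cdot,\mathcal K_K)$ have their breakpoints among the $4K-3$ knots and midpoints. They are therefore affine combinations of the same $4K-2$ neurons. One further neuron per layer carries the nonnegative partial sum over all coordinates. Layer $l$ uses at most $4K_ld\le n_l$ neurons. ∎

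When $L=2$, the function $h$ is a positive combination of terms $\sigma(\pm x-\mu)$ with $\mu>0$. Thus $H$ is the total violation, in the sense of [1], of a cube described with redundant inequalities. For $\tau>0$, the function $\sigma(1-H/\tau)$ is a frustum function.

**Lemma 5 (Overlap with the Gaussian).** *Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, let $\nu$ be the probability density proportional to $e^{-H}$, and put $\beta=\int\min\{\nu,\gamma\}$. Then*

$$\beta\ge\tfrac12e^{-Cd/\Gamma^4},\qquad 1-\beta\le C\sqrt d/\Gamma^2.$$

*Proof.* Let $\alpha$ be the cosine of the angle between $e^{-h/2}$ and $e^{-x^2/4}$ in $L^2(\mathbb R)$. By (4), $\alpha\ge c$ and

$$\int\left(e^{-h/2}-e^{-x^2/4}\right)^2\le\frac14\int e^{-h}\left(\tfrac12x^2-h\right)^2\le C\Gamma^{-4}.$$

Hence $1-\alpha^2\le C\Gamma^{-4}$, and so $\alpha^2\ge e^{-C/\Gamma^4}$. The product structure and the Cauchy–Schwarz inequality give

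$$e^{-Cd/\Gamma^4}\le\alpha^{2d}=\left(\int\sqrt{\nu\gamma}\right)^2\le\beta(2-\beta)=1-(1-\beta)^2.$$

Both claims follow. ∎

## IV. Approximation of Radial Functions by Frustum Functions

Two densities that overlap have a pair of level sets that overlap. This turns Lemma 5 into an approximation of the ball.

**Lemma 6 (Ball approximation).** *Let $f$ be the indicator of a ball. Suppose $n_l\ge8d$ for $l<L$ and $n_L\ge2$. Some network with these widths has gain at least $ce^{-Cd/\Gamma^4}$, and some such network has relative error at most $C(d/\Gamma^4)^{1/(2p)}$. For $L=2$, both are linear combinations of two frustum functions.*

*Proof.* For $z>0$, let $P_z=\{\nu>z\}$ and $B_z=\{\gamma>z\}$. Writing $|\cdot|$ for volume,

$$\int_0^\infty|P_z\cap B_z|\,dz=\beta,\qquad\int_0^\infty(|P_z|+|B_z|)\,dz=2.$$

Some pair $P=P_z$, $B=B_z$ therefore satisfies

$$V:=|P\cap B|\ge\tfrac\beta2(|P|+|B|)>0.$$

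The set $B$ is a ball, and after translation and dilation we may take $f=\mathbf 1_B$. The set $P$ is bounded and equals $\{H<\tau\}$ for some $\tau>0$. Its indicator is the $L^p$ limit, as $\eta\downarrow0$, of the networks

$$\eta^{-1}\big(\sigma(\tau-H)-\sigma(\tau-\eta-H)\big).$$

It therefore suffices to consider multiples of $\mathbf 1_P$.

For $a=(\beta/4)^{1/(p-1)}$,

$$\|\mathbf 1_B-a\mathbf 1_P\|_p^p\le|B|-aV+\frac{2a^pV}{\beta}=|B|-\frac{aV}2\le|B|\left(1-(\beta/4)^q\right).$$

The gain is at least $(\beta/4)^q/p$, and Lemma 5 gives the first claim. Also,

$$\|\mathbf 1_B-\mathbf 1_P\|_p^p\le(1-\beta)(|P|+|B|)\le\frac{2(1-\beta)}\beta|B|.$$

This gives the second claim if $\beta\ge1/2$. Otherwise $d/\Gamma^4\ge c$, and the zero network suffices. ∎

**Corollary 7 (Balls and Gaussians).** *For fixed $\varepsilon>0$, both the indicator of a ball and $e^{-|x|^2}$ can be approximated to relative error $\varepsilon$ with $L$ hidden layers and $O(d^{1+1/(4(L-1))})$ neurons.*

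*Proof.* Take equal widths in the first $L-1$ layers, with $\Gamma$ a large constant multiple of $d^{1/4}$. Lemma 6 handles the ball.

By scaling, the Gaussian target may be taken to be $\gamma^{1/p}$. We have

$$\|\nu^{1/p}-\gamma^{1/p}\|_p^p\le\|\nu-\gamma\|_1=2(1-\beta).$$

Write $\nu^{1/p}=F(H)$, where $F(\tau)$ is a multiple of $e^{-\tau/p}$. Under $\nu$, the variable $H$ has variance $O(d)$ by (4). For fixed $\eta>0$, it thus lies in an interval of length $O(\sqrt d)$ with probability at least $1-\eta$.

Let $\widetilde F$ be the maximum of zero and $O(\sqrt d)$ equally spaced tangents to $F$, chosen so that $\widetilde F\ge(1-\eta)F$ on this interval. Since $0\le\widetilde F\le F$ everywhere, $\|\widetilde F(H)-F(H)\|_p^p\le\eta^p+\eta$. The last layer computes $\widetilde F$ with $O(\sqrt d)$ neurons. ∎

## V. Lower Bounds on Neuron Numbers for Radial Targets

The proof decomposes Gaussian measure into small Gaussian patches on which the first $L-1$ layers are mostly affine. On each patch, a significant spherical average forces the network to persist at larger radii. Lebesgue measure weights those radii much more heavily.

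Put

$$T=\frac d{\Gamma^4\Lambda^{16L}}.$$

Through Theorem 11, assume $T\ge1$. Then $n_l\le d^{5/4}$ for $l<L$, and these layers contain fewer than $d^2$ neurons. Define

$$k=\lceil T\Lambda^3\rceil,\quad t=\lfloor k/\Lambda^2\rfloor,\quad D=\lfloor d/\Lambda\rfloor,\quad s^2=\Lambda\sqrt{k/D},\quad\Delta=\Gamma\Lambda^{4(L-1)}.$$

These parameters satisfy

$$\Lambda^3\le k\le d/\Lambda^{10},\qquad d^{-1/2}\le s^2\le\tfrac12\Delta^{-2}. \tag{5}$$

**Lemma 8 (Cost of observing one layer).** *Let $Y$ be standard Gaussian in $\mathbb R^d$. Let $\ell_i(y)=\langle a_i,y\rangle+b_i$ with $|a_i|=1$, for $1\le i\le n\le d^{5/4}$. Let $\xi_{i,j}$ be standard normal variables, independent of each other and of $Y$. For each $i$, observe*

$$O_{i,j}=\ell_i(Y)+2^{-j}\xi_{i,j}\qquad(j=0,1,\dots)$$

*until the first index $j=j_i$ with $|O_{i,j}|\ge\Lambda^22^{-j}$. Given the observations, $Y$ is Gaussian with inverse covariance*

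$$J=I+\sum_iw_i^2a_ia_i^\top,\qquad w_i^2=\sum_{j=0}^{j_i}4^j.$$

*With probability at least $1-e^{-d}$,*

$$\det J\le\left(\Lambda^4\max\{1,n/d\}\right)^{2d}. \tag{6}$$

*Proof.* Since $\mathbb P(j_i>j)\le\Lambda^22^{-j}$, the procedure ends almost surely. Each decision to continue depends only on earlier observations. The likelihood is therefore a product of Gaussian factors, which gives the conditional law.

By the Cauchy–Binet formula,

$$\det J=\sum_U\prod_{i\in U}(c_{U,i}w_i)^2.$$

Here $U$ ranges over the index sets of linearly independent vectors $a_i$, and $c_{U,i}\le1$ are their Gram–Schmidt lengths in increasing order of $i$.

Fix $U$ and $i\in U$. Condition on $\ell_{i'}(Y)$ and all $\xi_{i',j}$ for the earlier indices $i'\in U$. This determines their weights $w_{i'}$ and leaves $\ell_i(Y)$ Gaussian with standard deviation $c_{U,i}$. The conditional probability of $j_i>j$ is thus at most $\Lambda^22^{-j}/c_{U,i}$, a bound that also holds trivially for $j<0$. Since $w_i\le2^{j_i+1}$, the conditional probability of $c_{U,i}w_i>x$ is at most $4\Lambda^2/x$.

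Put $\alpha=1-1/\Lambda$. Integrating this tail bounds the conditional expectation of $(c_{U,i}w_i)^\alpha$ by $(4\Lambda^2)^\alpha/(1-\alpha)\le4\Lambda^3$. Subadditivity of $x^{\alpha/2}$ now gives

$$\mathbb E(\det J)^{\alpha/2}\le\sum_{j\le d}\binom nj(4\Lambda^3)^j\le\left(4e\Lambda^3\max\{1,n/d\}\right)^d.$$

Set $b=4e^2\Lambda^3\max\{1,n/d\}$. By Markov's inequality, $\det J\le b^{2d/\alpha}$ except with probability $e^{-d}$. As $b\le\sqrt d$, we have $b^{1/\alpha}\le eb$, which proves (6). ∎

**Lemma 9 (Outward propagation).** *Let $Y$ be standard Gaussian in $\mathbb R^D$, and take norms with respect to its law. Let $\Omega$ be an intersection of fewer than $d^2$ open or closed half-spaces. Let $Z$ be the set of points lying on the boundaries of more than $t$ of them, and let $Z_\rho$ be its closed $\rho$-neighborhood. Assume*

$$\mathbb P(Y\in Z_3)\le e^{-k\Lambda^2/20}. \tag{7}$$

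*Let $\Psi=\mathbf 1_\Omega\psi$, where $\psi$ is a one-hidden-layer network with at most $e^k$ neurons. Suppose $|r_0-\sqrt D|\le\sqrt k$, and let $I_-,I_+$ be the left and right halves of $I=[r_0,r_0+\sqrt k]$. Every radial $g\in L^q$ supported in $\{|y|\in I_-\}$ satisfies*

$$|\mathbb E\,\Psi(Y)g(Y)|\le\left(e^{-k}\|\Psi\mathbf 1_{|y|\in I}\|_p+C^k\|\Psi\mathbf 1_{|y|\in I_+}\|_p\right)\|g\|_q.$$

*Proof.* By density, assume $g$ is smooth with support in the interior of its shell. Write $y=r\theta$ and $v(r)=g(r)\varrho_D(r)$. By (2), $C^{-k}\le\varrho_D\le C$ on $[r_0,r_0+\sqrt k+1]$. Inside this proof we therefore use norms for $dr$, $d\theta$, and their product. It suffices to show

$$\left|\iint\Psi v\,dr\,d\theta\right|\le C^k\left(\Lambda^{-k/4}\|\Psi\mathbf 1_I\|_p+\|\Psi\mathbf 1_{I_+}\|_p\right)\|v\|_q. \tag{8}$$

*Step 1: the derivatives of $\Psi$ lie in a small space.* Consider the subspaces spanned by at most $t$ boundary normals and at most one weight vector of $\psi$. Let $\mathcal W$ be the sum of their $k$-th symmetric tensor powers. Then

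$$\dim\mathcal W\le d^{2t}(e^k+1)(k+1)^t\le e^{2k}.$$

Near any point outside $Z$, the function $\Psi$ is a sum of functions, each depending only on the projection to one of these subspaces. Hence the distribution $\nabla^k\Psi$ takes values in $\mathcal W$ outside $Z$.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $Q(\theta)=\Pi\theta^{\otimes k}$. The second-moment operator $M$ of $\theta^{\otimes k}$ satisfies

$$\|M\|_{\mathrm{HS}}^2=\iint\langle\theta,\theta'\rangle^{2k}\,d\theta\,d\theta'\le(2k/D)^k.$$

By (5),

$$\|Q\|_2^2=\operatorname{tr}(\Pi M)\le\sqrt{\dim\mathcal W}\,\|M\|_{\mathrm{HS}}\le e^k\Lambda^{-k/2}. \tag{9}$$

*Step 2: a radial antiderivative.* Define

$$\varphi_0(r)=\int_{r_0}^r\frac{(r-x)^{k-1}}{(k-1)!}\,v(x)\,dx.$$

For $0\le i\le k$, Young's inequality gives

$$\|\varphi_0^{(k-i)}\|_{L^q(I)}\le\frac{k^{i/2}}{i!}\|v\|_q\le e^kk^{-i/2}\|v\|_q.$$

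By (3), there is a smooth $\zeta$ equal to one to the left of $I_+$ and zero to its right, with $|\zeta^{(j)}|\le(C\sqrt k)^j$ for $j\le k$. The function $\varphi=\zeta\varphi_0$ is supported in $I$, and Leibniz's rule gives

$$\|\varphi^{(j)}\|_q\le C^kk^{(j-k)/2}\|v\|_q\qquad(0\le j\le k). \tag{10}$$

Moreover, $\varphi^{(k)}=v+v_+$, where $v_+$ is supported in $I_+$ and $\|v_+\|_q\le C^k\|v\|_q$.

*Step 3: an exact identity.* Let $1-\chi$ be the convolution of $\mathbf 1_{Z_1}$ with the product of $D$ copies of $\kappa_{1/\sqrt D}$. Then $\chi$ vanishes near $Z$ and equals one outside $Z_2$. Its partial derivatives of order $j\le k$ are bounded by $d^{2j}$.

The tensor field

$$F(y)=r^{1-D}\varphi(r)\left(\theta^{\otimes k}-Q(\theta)\right)$$

takes values in $\mathcal W^\perp$. Step 1 therefore gives

$$\int\Psi\,\operatorname{div}^k(\chi F)\,dy=0. \tag{11}$$

Since $\langle\theta^{\otimes k},\nabla^k\rangle=\partial_r^k$, integration by parts shows that

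$$\operatorname{div}^k\left(r^{1-D}\varphi\,\theta^{\otimes k}\right)=r^{1-D}\varphi^{(k)}.$$

In polar coordinates, (11) becomes

$$\iint\Psi\,(v+v_+-e_1-e_2)\,dr\,d\theta=0, \tag{12}$$

where

$$e_1=r^{D-1}\operatorname{div}^k(r^{1-D}\varphi Q),\qquad e_2=r^{D-1}\operatorname{div}^k((1-\chi)F).$$

*Step 4: the first error term.* For a tensor-valued polynomial $P$ on the sphere,

$$\operatorname{div}\left(r^{1-D}a(r)P(\theta)\right)=r^{1-D}\left(a'(r)\,\theta\cdot P-\frac{a(r)}r\nabla_S^*P\right).$$

The adjoint $\nabla_S^*$ raises polynomial degree by at most one. By duality and (1), its $L^2$ norm on polynomials of degree less than $2k$ is at most $\sqrt{2k(2k+D)}$.

Apply the formula repeatedly. After $i$ steps, every radial factor has the form $a=\varphi^{(j)}r^{j-i}$. At the next step, differentiating $\varphi^{(j)}$ does not increase the norm of the angular factor. The other two contributions together multiply that norm by at most

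$$k+\sqrt{2k(2k+D)}\le4\sqrt{kD}.$$

Induction gives polynomials $P_j$ of degree at most $2k$ such that

$$e_1=\sum_{j=0}^k\varphi^{(j)}(r)\,r^{j-k}P_j(\theta),\qquad\|P_j\|_2\le\binom kj(4\sqrt{kD})^{k-j}\|Q\|_2.$$

On $I$ we have $r\ge\sqrt D/2$. Combining this with (1), (9), and (10), the powers of $k$ and $D$ cancel, and

$$\|e_1\|_q\le C^k\Lambda^{-k/4}\|v\|_q.$$

*Step 5: the second error term.* Each of the $D^k$ entries of $F$ is $\varphi(r)r^{1-D-k}$ times a homogeneous polynomial in $y$ of degree $k$, whose coefficients have absolute sum at most $D^k$. Leibniz's rule gives

$$|e_2|\le d^{Ck}\,\mathbf 1_{Z_2}\sum_{j\le k}|\varphi^{(j)}(r)|.$$

If $r\theta\in Z_2$, then $r'\theta\in Z_3$ for all $r'\in[r,r+1]$. By (7), for each $r\in I$ these directions $\theta$ have measure at most $C^ke^{-k\Lambda^2/20}$. Since $q<\infty$,

$$\|e_2\|_q\le d^{Ck}e^{-k\Lambda^2/(20q)}\|v\|_q\le\Lambda^{-k}\|v\|_q.$$

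Hölder's inequality in (12) proves (8). ∎

An activation region is a set on which the states of all neurons in the first $L-1$ layers are prescribed. It is an intersection of half-spaces, and on it the network agrees with a one-hidden-layer network of width $n_L$. Put

$$u(x)=\tfrac12(|x|^2-d),\qquad A=\{x:\sqrt d\le|x|\le e^{1/d}\sqrt d\}.$$

Then $0\le u\le2$ on $A$.

**Lemma 10 (Gaussian patches).** *Let $X$ be standard Gaussian in $\mathbb R^d$. On an enlarged probability space, there is a family of at most $e^{2k/\Lambda}$ triples $(\mathcal F_S,\mathcal G_S,\Omega_S)$. Each consists of a $\sigma$-field, an event in it, and an activation region determined by it. They have the following properties.*

*(a) The events $\mathcal G_S\cap\{X\in\Omega_S\}$ are disjoint. Almost surely on $\{X\in A\}$, the conditional probability given $|X|$ that none occurs is at most $e^{-ck}$.*

*(b) On $\mathcal G_S$, the conditional law of $X$ given $\mathcal F_S$ is that of $z+sY$, where $Y$ is standard Gaussian on a $D$-dimensional subspace $E\perp z$. The set $\{y\in E:z+sy\in\Omega_S\}$ is empty or satisfies the assumptions on $\Omega$ in Lemma 9. There is an $r_0$ with*

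$$|z|^2+s^2r_0^2=d,\qquad|r_0-\sqrt D|\le\sqrt k. \tag{13}$$

*Proof.* For each set $S$ of neurons in the first $L-1$ layers, define a run that assigns states one layer at a time. All runs use the same $X$ and the same noise variables $\xi_{i,j}$.

The states already assigned turn the preactivations of the next layer into affine functions of $x$. Standardize the current Gaussian conditional law of $X$, normalize the nonconstant preactivations, and observe them as in Lemma 8. Guess each state from the sign of its last observation. For a constant preactivation, use its known state. Finally, reverse the guesses of the neurons in $S$. The assigned states define $\Omega_S$.

The observations in a layer depend on $S$ only through earlier layers. By induction, exactly one set $S^*$ satisfies $X\in\Omega_{S^*}$. In that run every $i\in S^*$ was guessed incorrectly, so $|\xi_{i,j_i}|\ge\Lambda^2$.

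We retain the runs with $|S|\le t$, of which there are at most $d^{2t}\le e^{2k/\Lambda}$. Make their observations one at a time, and abort a run as soon as the determinant for its current layer exceeds the bound (6). Each run aborts with probability at most $Le^{-d}$. In a completed run, $4^{j_i}\le\det J$ implies $j_i<d^2$.

Let $\mathcal N$ be the event that more than $t$ neurons have $|\xi_{i,j}|\ge\Lambda^2/2$ for some $j<d^2$. This event is independent of $X$, and

$$\mathbb P(\mathcal N)\le\left(2d^4e^{-\Lambda^4/8}\right)^{t+1}\le e^{-k\Lambda^2/10}. \tag{14}$$

If $\mathcal N$ does not occur and no retained run aborts, then $|S^*|\le t$. Otherwise, order neurons by layer and let $S$ consist of the first $t$ members of $S^*$. The two runs make the same observations through the layer containing member $t+1$, which would force $\mathcal N$.

We next construct the patches. One observation multiplies the determinant of the inverse covariance by at most $5$. Whether or not a retained run aborts, its final conditional law is therefore a Gaussian with covariance $\Sigma$ satisfying

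$$\Sigma\preceq I,\qquad\det\Sigma\ge\Delta^{-2d}/5.$$

At least $D+1$ eigenvalues are at least $s^2$. If not, (5) would give

$$\det\Sigma\le s^{2(d-D)}\le s^{2d}e^{d/2}\le(\sqrt e/2)^d\Delta^{-2d}<\Delta^{-2d}/5.$$

Let $E_0$ be spanned by $D+1$ corresponding eigenvectors. Conditionally on the run, write $X=X_0+sY_0$, with $Y_0$ standard Gaussian on $E_0$ and independent of $X_0$. Choose a $D$-dimensional subspace $E\subset E_0$ orthogonal to $X_0$. Let $\mathcal F_S$ be generated by the observations, $X_0$, and the component of $Y_0$ orthogonal to $E$. Given $\mathcal F_S$, we have $X=z+sY$ as in (b).

Let $\mathcal G_S$ be the event that the run completes and that (7) and (13) hold. Preactivations that are constant on $z+E$ are omitted when defining $Z$. This proves (b), and disjointness follows from the uniqueness of $S^*$.

It remains to bound the failure probability. In a completed run, write the normalized preactivations as functions $\ell_i(x)$ and set

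$$\lambda_i(x)=2^{j_i}\big(O_{i,j_i}-\ell_i(x)\big).$$

Then $\lambda_i(X)=\xi_{i,j_i}$, and $|\lambda_i|\ge\Lambda^2$ on $\{\ell_i=0\}$. Since $\Sigma^{-1}\succeq\nabla\lambda_i\nabla\lambda_i^\top$ and $\Sigma$ dominates $s^2$ times the projection onto $E$, the map $y\mapsto\lambda_i(z+sy)$ is $1$-Lipschitz on $E$. Hence $Y\in Z_3$ implies $\mathcal N$. By (14) and Markov's inequality, the probability that the run completes but violates (7) is at most $e^{-k\Lambda^2/20}$.

Finally, we condition on $u(X)=u_0\in[0,2]$. By (2), the unconditional density of $u(X)$ at $u_0$ is at least $c/\sqrt d$. Its conditional density given $\mathcal F_S$ is zero or equals

$$\frac{\varrho_D(r)}{s^2r}\le C\sqrt d\,e^{-(r-\sqrt D)^2/4},\qquad\text{where }|z|^2+s^2r^2=d+2u_0.$$

Thus conditioning multiplies the probability of any event in $\mathcal F_S$ by at most $Cd$. If $|r-\sqrt D|\le\sqrt k/2$, then (13) holds with $r_0\in[r-1,r]$, because $4/s^2\le\sqrt D/2$. Failure of (13) therefore has conditional probability at most $Cde^{-k/16}$. The total conditional failure probability is at most

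$$e^{-k\Lambda^2/10}+Cd\,e^{2k/\Lambda}\left(Le^{-d}+e^{-k\Lambda^2/20}+e^{-k/16}\right)\le e^{-ck}.\qquad∎$$

**Theorem 11 (Exponential $L^p$ degeneracy).** *Suppose $T=d/(\Gamma^4\log^{16L}d)\ge1$ and $n_L\le d^{2T}$. Every network $\Phi\in L^p(\mathbb R^d)$ with these widths satisfies*

$$\|R\Phi\|_p\le e^{-T}\|\Phi\|_p.$$

*Its gain on every nonzero radial $f\in L^p(\mathbb R^d)$ is at most $2e^{-T}$.*

*Proof.* Let $A^+=\{x:\sqrt d\le|x|\le2\sqrt d\}$. For standard Gaussian $X$, put

$$W=|\Phi(X)|^p\,e^{u(X)}\,\mathbf 1_{A^+}(X).$$

Let $g$ be radial and supported in $A$, with $\mathbb E|g(X)|^q=1$.

Consider a patch from Lemma 10(b). Since $z\perp E$, the function $y\mapsto g(z+sy)$ is radial. With $r=|y|$,

$$u(z+sy)=\tfrac12s^2(r^2-r_0^2),\qquad s^2\sqrt D=\Lambda\sqrt k.$$

It follows that $g(z+sy)$ is supported in $\{r\in I_-\}$. For $r\in I$ we have $0\le u\le2k\Lambda\le d$, so $z+sy\in A^+$. For $r\in I_+$ we have $u\ge k\Lambda/4$.

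Apply Lemma 9 to $\Psi(y)=(\Phi\mathbf 1_{\Omega_S})(z+sy)$. Since $C^ke^{-k\Lambda/(4p)}\le e^{-k}$, on $\mathcal G_S$ it gives

$$\left|\mathbb E\left[(\Phi g\mathbf 1_{\Omega_S})(X)\mid\mathcal F_S\right]\right|\le2e^{-k}\,\mathbb E[W\mid\mathcal F_S]^{1/p}\,\mathbb E\left[|g(X)|^q\mid\mathcal F_S\right]^{1/q}.$$

Average over $\mathcal G_S$ using Hölder's inequality and sum over $S$. The total is at most $2e^{2k/\Lambda-k}(\mathbb EW)^{1/p}$.

Because $g$ is radial, Lemma 10(a) bounds the integral of $|g(X)|^q$ over the remaining event by $e^{-ck}$. Another application of Hölder's inequality gives

$$|\mathbb E\,\Phi(X)g(X)|\le e^{-ck}(\mathbb EW)^{1/p}.$$

Take the supremum over $g$. The density $e^u\gamma$ is constant, and $e^u\le e^2$ on $A$. Therefore

$$\int_A|R\Phi|^p\,dx\le e^{2-cpk}\int_{A^+}|\Phi|^p\,dx.$$

Dilating the input preserves the architecture, so the same inequality holds for $e^{j/d}A$ and $e^{j/d}A^+$ for every integer $j$. The first shells cover $\mathbb R^d\setminus\{0\}$, and each point lies in at most $d$ of the second. Summing and using $k\ge T\Lambda^3$ proves the first claim.

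If the gain on a radial $f$ is positive, then $\|\Phi\|_p\le2\|f\|_p$. Hence

$$\|f-\Phi\|_p\ge\|f-R\Phi\|_p\ge(1-2e^{-T})\|f\|_p.\qquad∎$$

**Theorem 12 (Size–error law).** *Fix $L\ge2$ and $1<p<\infty$, and let $d$ be sufficiently large. For $N\ge d$, put $\tau=d\,(d/N)^{4(L-1)}$. Every nonzero radial $f\in L^p(\mathbb R^d)$ satisfies*

$$G_L(f,N)\le3\exp\left(-\tau/\log^{16L}d\right).$$

*If $B$ is a ball and $N\ge8Ld$, then*

$$G_L(\mathbf 1_B,N)\ge c\exp(-C\tau).$$

*Proof.* The first bound is trivial if $\tau\le\Lambda^{16L}$. Otherwise $N\le d^{5/4}$. Every architecture with at most $N$ neurons has $\Gamma\le(N/d)^{L-1}$, so $T\ge\tau/\Lambda^{16L}\ge1$ and $n_L\le d^{2T}$. Networks outside $L^p$ have infinite error, and Theorem 11 applies to the others.

For the second bound, apply Lemma 6 with every width equal to $\lfloor N/L\rfloor$. ∎

**Corollary 13 (Architecture gap for radial targets).** *Fix $0<\varepsilon<1$. Approximating any nonzero radial function in $L^p(\mathbb R^d)$ to relative error $\varepsilon$ with $L$ hidden layers requires*

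$$\Omega\left(d^{\,1+1/(4(L-1))}/\log^8d\right)$$

*neurons, with a constant independent of the function. For balls and Gaussians, $O(d^{\,1+1/(4(L-1))})$ neurons suffice.*

*Proof.* By adding unused neurons, assume $N\ge d$. Gain at least $1-\varepsilon$ forces $\tau=O(\Lambda^{16L})$ by Theorem 12. Solve for $N$ and use $4L/(L-1)\le8$. Corollary 7 gives the upper bound. ∎

Invertible affine changes of the input preserve architectures and relative errors. The same bounds therefore hold for all ellipsoids and all nondegenerate Gaussians. Applying Theorem 11 to each coordinate extends the lower bounds to vector-valued radial targets.

## VI. Conclusion

For radial targets and any fixed relative tolerance below one, the architecture gap of [1] widens from $d+2$ to $d^{5/4-o(1)}$. Frustum functions show that the exponent $5/4$ is optimal. Below this threshold, $d^{1+a}$ neurons with $0<a<1/4$ achieve gain $\exp(-d^{1-4a+o(1)})$ on the ball, and no radial target admits a better exponent. Each added layer lowers the threshold: three hidden layers approximate the ball with $O(d^{9/8})$ neurons, while two hidden layers of that size gain only $\exp(-d^{1/2+o(1)})$.

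The logarithmic factors have not been optimized, and the lower bounds do not cover $p=1$. The norm inequality in Theorem 11 fails at that endpoint, since $\|R\Phi\|_1=\|\Phi\|_1$ for nonnegative $\Phi$. Whether the bound on the gain still holds there is left open.

## References

[1] S. Lee, "NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks," arXiv:2610.11313, 2026.

[2] Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang, "The expressive power of neural networks: A view from the width," *NeurIPS*, 2017.

[3] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[4] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, "Two ReLU layers is all you need," arXiv:2610.28587, 2026.

[5] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *COLT*, 2016.

[6] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," *ICML*, 2017.

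[7] I. Safran, R. Eldan, and O. Shamir, "Depth separations in neural networks: What is actually being separated?" *COLT*, 2019.

[8] C. Bortolotto, F. Ganacim, and R. I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800, 2026.

[9] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[10] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[11] I. Safran, "A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory," arXiv:2601.01417, 2026.

[12] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.

[13] R. Impagliazzo, R. Paturi, and M. E. Saks, "Size-depth tradeoffs for threshold circuits," *SIAM J. Comput.*, vol. 26, 1997.

[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

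[15] P. Diaconis and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Sci. Stat. Comput.*, vol. 5, 1984.

[16] W. Beckner, "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$," *Proc. Natl. Acad. Sci. USA*, vol. 89, 1992.
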